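# A short proof of selection-adaptive posterior contraction for Bayesian transfer Q-learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian transfer in offline Q-learning produces a target posterior that is averaged over source subsets and fitted to bootstrapped responses. Guo (2026) proved that this posterior contracts at the oracle rate, up to a Bellman perturbation. We give a shorter, self-contained proof, including the bootstrap and selection estimates on which the theorem depends. One induction on the squared norm of a martingale controls both the design and the noise. One application of Bernoulli's inequality controls the Gaussian posterior. The resulting theorem is nonasymptotic, has a smaller radius, and requires no union bound over source subsets. We also derive the full-rank and shared-function rates from a single least-squares formula, without inverting the task covariance, and prove the matching lower bounds.

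## 1 Introduction

Data from related decision problems can compensate for a small offline sample from a target task. A multi-task Gaussian process (GP) shares such data through a covariance between tasks (Bonilla et al., 2007). In Q-learning, two features complicate the analysis of the resulting posterior. The responses are computed from earlier fits to the same trajectories, and those responses also determine which sources are used.

Guo (2026) addresses both features. The main result of that paper, its Theorem 3, establishes contraction of the model-averaged target posterior. Its Theorems 4–6 identify sharp rates in two Gaussian sequence experiments. The proof of Theorem 3, which is the only one we know, rests on eleven preliminary statements: Lemmas 1–4, 8 and 9, Corollaries 1, 2 and 4, and Theorems 1 and 2. These use two nets of the unit sphere, a Neumann series, a union bound over subsets, and an optimized Chernoff bound of the kind given by Laurent and Massart (2000). The two sequence experiments then receive separate bias and variance calculations.

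The tools used below have established precedents. Pinelis (1994) and Juditsky and Nemirovski (2008) prove dimension-free inequalities for vector martingales, and Juškevičius and Šileikis (2026) sharpen the bounded case. We need only a crude inequality of this type. We prove it by an exponential-moment induction with varying weights, a device used in stochastic optimization by Harvey et al. (2019) and Liu et al. (2023). The martingale treatment of Markov chains follows Kontorovich and Ramanan (2008), and the propagation of Bellman residuals follows Munos and Szepesvári (2008).

For sequence models, Knapik et al. (2011) analyze conjugate posteriors coordinatewise. Chai (2009) and Ashton and Sollich (2012) study multi-task learning curves, and the latter already emphasize the special role of perfectly correlated tasks. Our bias estimate is a coordinatewise use of the classical interpretation of posterior variance as a worst-case error, reviewed by Kanagawa et al. (2018, Section 3.4). The minimax lower bound uses a product prior on a hyperrectangle, as in Donoho et al. (1990).

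The simplification has three components. First, we estimate vectors directly. This removes both sphere nets, the intermediate regression theorem, and the union bound over subsets. Second, we evaluate one Gaussian Laplace transform at two fixed points, which gives the upper and lower contraction bounds. Third, we write the posterior variance as a minimum of two nonnegative terms added together. One term bounds the bias and the other bounds the noise, whatever the rank of the task covariance.

From Guo (2026) we retain the Bellman decomposition, the Doob martingale, the cover of the continuation functions, the comparison with a reference subset, and the splitting of the mixture. No result of that paper is assumed. Apart from elementary inequalities and Gaussian conditioning, the only outside fact used is Hoeffding's lemma.

Section 2 fixes the setting. Section 3 treats bootstrapping and source selection. Section 4 states the main theorem and the sequence-model rates. All proofs are in the appendices, and the proof of the main theorem is complete at the end of Appendix B.2.

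## 2 Preliminary and problem setup

### 2.1 Notation

The target has index $0$ and the sources have indices $1,\dots,J$. Let $\mathcal S_J$ be the family of source subsets, and put $\mathcal I(S)=\{0\}\cup S$. Task $k$ supplies $n_k$ transitions, and
$$
n(S)=\sum_{k\in\mathcal I(S)}n_k,\qquad n_{\rm tot}=\sum_{k=0}^Jn_k .
$$
Limits are taken as $N\to\infty$, and any quantity not declared fixed may depend on $N$. The true law of the data is $\mathbb P$. With $P_X^{(0)}$ the target input distribution, let $\mathbb H=L^2(P_X^{(0)})$. An unmarked norm is Euclidean or that of $\mathbb H$.

A variable $\xi$ is *$\sigma^2$-sub-Gaussian* if $\mathbb Ee^{u\xi}\le e^{u^2\sigma^2/2}$ for all real $u$. Hoeffding's lemma states that a centered variable confined to an interval of length $2c$ is $c^2$-sub-Gaussian (Hoeffding, 1963).

### 2.2 Multi-task transfer Q-learning

A transition of task $k$ consists of a state–action pair $W_t^{(k)}$, a reward $r_t^{(k)}$, and a successor state $s_t'^{(k)}$. For a bounded function $q$ and a discount $\gamma\in(0,1)$, define
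$$
V_q(s)=\max_aq(s,a),\qquad Y_t^{(k)}(q)=r_t^{(k)}+\gamma V_q(s_t'^{(k)}).
$$
The Bellman operator $(\mathcal T^{(k)}q)(w)=\mathbb E[Y_t^{(k)}(q)\mid W_t^{(k)}=w]$ is a $\gamma$-contraction in the supremum norm. Its fixed point is $Q_*^{(k)}$, and we regard $f_0=Q_*^{(0)}$ as an element of $\mathbb H$.

Suppose that $E$ fitted iterations have produced $\widehat Q_E^{(k)}$. Stack the actual responses $Y_t^{(k)}(\widehat Q_E^{(k)})$ into $\mathbf Y$ and the oracle responses $Y_t^{(k)}(Q_*^{(k)})$ into $\overline{\mathbf Y}$. The remainder $\mathbf b=\mathbf Y-\overline{\mathbf Y}$ enters the later arguments only through a deterministic bound
$$
\max_{k,t}\mathbb E\,(b_t^{(k)})^2\le\beta_N^2. \tag{1}
$$

## 3 Selection consistency

### 3.1 Bellman bootstrap stability

We first derive (1) from the sampling conditions used by Guo (2026).

**Assumption 1 (Finite-rank fitted iteration).** Each task supplies $N$ transitions. The following conditions hold for every task, with common deterministic constants. Task superscripts are omitted.

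1. The sequence $(W_t)$ is a stationary Markov chain. The coefficients $\chi_t=\sup_{w,w',A}|P_t(A\mid w)-P_t(A\mid w')|$ of its transition kernels satisfy $\sum_{j=t}^N\prod_{i=t}^{j-1}\chi_i\le M$ for all $t$.

2. Given the history $\mathscr F_t$ up to and including $W_t$, the law of $(r_t,s'_t)$ depends only on $W_t$, and $Y_t(Q_*)-Q_*(W_t)$ is $\sigma^2$-sub-Gaussian.

3. The feature map $\psi_k$, with values in $\mathbb R^m$, satisfies $\|\psi_k\|\le\kappa$ and $\mathbb E\,\psi_k(W_t)\psi_k(W_t)^\top\succeq\nu I$, where $\nu>0$.

4. A deterministic class $\mathcal Q_k$ contains a supremum-norm $\varrho$-net of size at most $e^H$. Its members and $Q_*$ are bounded in absolute value by $\bar Q$. For every $q\in\mathcal Q_k$, some $\vartheta(q)$ satisfies $\|\vartheta(q)\|\le L_\vartheta$ and $\|\mathcal Tq-\psi_k^\top\vartheta(q)\|_\infty\le\Delta_{\rm app}$.

5. The iterates $\widehat Q_0,\dots,\widehat Q_E$ belong to $\mathcal Q_k$, and $\|\widehat Q_0-Q_*\|_\infty\le D_0$. For $i\ge1$ they are given by $\widehat Q_i=\psi_k^\top\widehat\vartheta_k$, where, jointly over tasks,
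$$
(\Phi^\top\Phi+\lambda\Omega)\widehat\vartheta=\Phi^\top\mathbf Y(\widehat Q_{i-1}).
$$
Here $\Phi=\operatorname{diag}(\Phi_0,\dots,\Phi_J)$, the rows of $\Phi_k$ are $\psi_k(W_t)^\top$, and $\lambda>0$. The prior precision $\Omega\succ0$ satisfies $\max_k\sum_l\|\Omega_{kl}\|_{\rm op}\le L_\Omega$ and $\lambda L_\Omega\le N\nu/4$. Clipping is allowed if it does not increase the distance to $\mathcal T\widehat Q_{i-1}$.

A single inequality handles the design matrices and the regression noise.

**Lemma 1 (Norm of a vector martingale).** *Let $U_1,\dots,U_N$ be Euclidean random vectors adapted to $(\mathscr G_t)$, and let $c>0$. Given $\mathscr G_{t-1}$, suppose that one of the following holds:*

- *$U_t$ is centered and $\|U_t\|\le c$;*
- *$U_t=\xi_tv_t$, where $\xi_t$ is $1$-sub-Gaussian and $v_t$ is $\mathscr G_{t-1}$-measurable with $\|v_t\|\le c$.*

*Then, for every $x>0$,*
$$
\mathbb P\Bigl(\Bigl\|\sum_{t\le N}U_t\Bigr\|>c\sqrt{8Nx}\Bigr)\le\sqrt2\,e^{-x}.
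$$

Appendix A.1 contains the proof.

**Proposition 1 (Mean-square bootstrap bound).** *Let $\delta\in(0,1)$ and $x=\log\{4(J+1)/\delta\}$. Suppose that Assumption 1 holds and $N\ge128\kappa^4M^2x/\nu^2$. Put $\bar\sigma^2=2\sigma^2+8\gamma^2\bar Q^2$ and*
$$
\eta=\Delta_{\rm app}+\frac{4\kappa}{\nu}\left\{\kappa\bar\sigma\sqrt{\frac{8(x+H)}N}+2\gamma\kappa\varrho+\kappa\Delta_{\rm app}+\frac{\lambda L_\Omega L_\vartheta}{N}\right\}.
$$
*Then (1) holds with*
$$
\beta_N^2=\gamma^2\left\{\Bigl(\gamma^ED_0+\frac{1-\gamma^E}{1-\gamma}\,\eta\Bigr)^2+4\bar Q^2\delta\right\}.
$$

Appendix A.2 contains the proof. The corresponding formulas of Guo (2026), at iteration $E+1$, have $x+m\log9$ in the sample-size condition and $x+H+m\log5$ in $\eta$. They are otherwise identical, so Proposition 1 also proves (1) for the larger scale used there. Dependence on $m$ through $\kappa^2/\nu$ and $H$ remains.

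### 3.2 Predictive selection consistency

For $S\in\mathcal S_J$ and a stacked response vector $\mathbf y$, let $\ell_S(\mathbf y)$ be the logarithm of the $\mathcal N(0,V_S)$ density at
$$
\operatorname{res}_S(\mathbf y)=\mathbf y^{(0)}-\mathbf c_S-A_S\mathbf y^{(S)} .
$$
The quantities $\mathbf c_S,A_S,V_S$ may depend on the inputs but not on the responses. They satisfy $V_S\succeq\underline v_NI$ and $\|A_S\|_{\rm op}\le L_{A,N}$ for deterministic $\underline v_N>0$ and $L_{A,N}$. A deterministic positive prior $\pi_N$ gives the normalized selection weights
$$
\omega(S)\propto\pi_N(S)e^{\ell_S(\mathbf Y)} .
$$

Assume that $\ell_S(\overline{\mathbf Y})$ is integrable, with mean $\mathcal L(S)$. Among the maximizers of $\mathcal L$, let $S^\star$ have the largest prior mass. For deterministic $d_N,a_N,s_N>0$, define
$$
\begin{aligned}
\mathcal B_N&=\{S:\mathcal L(S^\star)-\mathcal L(S)\ge d_N\},\\
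Z_N(S)&=\ell_S(\overline{\mathbf Y})-\ell_{S^\star}(\overline{\mathbf Y})-\mathcal L(S)+\mathcal L(S^\star),\\
\Gamma_N&=d_N-a_N-\log\max\{1,\pi_N(\mathcal B_N)/\pi_N(S^\star)\},\\
\rho_N&=(s_Nw_N+w_N^2)/\underline v_N,\qquad w_N=(1+L_{A,N})\sqrt{n_{\rm tot}}\,\beta_N .
\end{aligned}
$$

**Proposition 2 (Weight of predictively inferior subsets).** *Suppose that (1) holds and $\Gamma_N>0$. Then $\omega(\mathcal B_N)\le e^{-\Gamma_N/2}\omega(S^\star)$ outside an event of probability at most*
$$
\zeta_N^{\rm sel}=\mathbb P\Bigl(\max_{S\in\mathcal B_N}Z_N(S)>a_N\Bigr)+\mathbb P\Bigl(\max_{S\in\mathcal S_J}\|\operatorname{res}_S(\overline{\mathbf Y})\|>s_N\Bigr)+\frac{4\rho_N}{\Gamma_N},
$$
*where an empty maximum is $-\infty$.*

Appendix A.3 contains the proof. In this notation, the selection hypotheses of Guo (2026, Theorem 2), which the main theorem of that paper inherits, read
$$
\Gamma_N\to\infty,\qquad\zeta_N^{\rm sel}\to0. \tag{2}
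$$

## 4 Posterior contraction under predictive source selection

### 4.1 Setup and Gaussian concentration

For a subset $S$, let $\mathbf Y_S$, $\mathbf m_S$, $\mathbf K_S$ and $\Lambda_S$ be the responses, prior means, Gram matrix and working-noise covariance of the tasks in $\mathcal I(S)$. Let $\mathbf k_{0,S}(\cdot)$ be the covariance vector between their inputs and a target query. The target working posterior is $\Pi_S=\mathcal N_{\mathbb H}(\mu_S,C_S)$, where $C_S$ is trace class and
$$
\mu_S=m^{(0)}+\mathcal P_S(\mathbf Y_S-\mathbf m_S),\qquad
\mathcal P_Sv=\mathbf k_{0,S}(\cdot)^\top(\mathbf K_S+\Lambda_S)^{-1}v .
$$
Replacing $\mathbf Y_S$ by $\overline{\mathbf Y}_S$, with everything else unchanged, gives the oracle posterior $\overline\Pi_S=\mathcal N_{\mathbb H}(\overline\mu_S,C_S)$. The model-averaged posterior is $\widetilde\Pi=\sum_S\omega(S)\Pi_S$.

Let $\mathcal G_N\subseteq\mathcal S_J$ be nonempty and deterministic. Following Guo (2026), assume that almost surely
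$$
\Lambda_S\succeq\underline\nu_NI,\qquad\|\mathcal P_S\Lambda_S^{1/2}\|_{\rm op}\le L_{\mathcal P,N}\qquad(S\in\mathcal G_N), \tag{3}
$$
with deterministic $\underline\nu_N>0$ and $L_{\mathcal P,N}$. For deterministic $\varepsilon_N,\mathfrak i_N,u_N>0$ and a fixed $C_0\ge0$, let $\zeta_N^{\rm orc}$ be the probability that
$$
\|\overline\mu_S-f_0\|\le C_0\varepsilon_N,\qquad\operatorname{tr}C_S\le C_0^2\varepsilon_N^2,\qquad\|C_S\|_{\rm op}\le C_0^2/\mathfrak i_N \tag{4}
$$
fails for some $S\in\mathcal G_N$. Let $n_{\mathcal G}$ count the observations of the tasks in $\bigcup_{S\in\mathcal G_N}\mathcal I(S)$, and set
$$
\zeta_N^{\rm bt}=\frac{L_{\mathcal P,N}^2\,\beta_N^2\,n_{\mathcal G}}{\underline\nu_Nu_N^2}.
$$

**Lemma 2 (Upper and lower Gaussian tails).** *Let $G\sim\mathcal N_{\mathbb H}(0,C)$, where $C$ is trace class and $\|C\|_{\rm op}\le1/n$ for some $n>0$. Let $r>0$.*

*(a) If $\operatorname{tr}C\le r^2$, then $\Pr(\|G\|>\sqrt5\,r)\le e^{-nr^2}$.*

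*(b) For every $h\in\mathbb H$, $\Pr(\|G+h\|\le r)\le e^{nr^2/2}\,2^{-n\operatorname{tr}(C)/2}$.*

Appendix B.1 contains the proof.

### 4.2 Main posterior contraction result

**Theorem 1 (Contraction of the model-averaged target posterior).** *Assume (1) and (3), and put*
$$
t_N=\mathfrak i_N\varepsilon_N^2,\qquad R_N=(1+\sqrt5)C_0\varepsilon_N+u_N .
$$
*With probability at least $1-\zeta_N^{\rm orc}-\zeta_N^{\rm bt}$, every $S\in\mathcal G_N$ satisfies*
$$
\Pi_S(\|f-f_0\|>R_N)\le e^{-t_N},\qquad
\int\|f-f_0\|^2\,\Pi_S(\mathrm df)\le(C_0\varepsilon_N+u_N)^2+C_0^2\varepsilon_N^2. \tag{5}
$$
*If $\mathcal S_J\setminus\mathcal B_N\subseteq\mathcal G_N$, then on the same event*
$$
\widetilde\Pi(\|f-f_0\|>R_N)\le\omega(\mathcal B_N)+e^{-t_N}. \tag{6}
$$
*In particular, suppose that this inclusion holds for large $N$, that (2) holds, that $t_N\to\infty$, and that $\zeta_N^{\rm orc}+\zeta_N^{\rm bt}\to0$. Then*
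$$
\widetilde\Pi(\|f-f_0\|>R_N)\xrightarrow{\ \mathbb P\ }0 .
$$
*The contraction rate is therefore $O(\varepsilon_N+u_N)$, and it is $O(\varepsilon_N)$ when $u_N=O(\varepsilon_N)$.*

Appendix B.2 contains the proof. Theorem 1 implies every assertion of Guo (2026, Theorem 3). That statement has the larger constant $2+\sqrt2$ in place of $1+\sqrt5$. Its bootstrap condition has $\sum_{S\in\mathcal G_N}n(S)$ in place of $n_{\mathcal G}$, and this sum is at least $n_{\mathcal G}$. When $\mathcal G_N=\mathcal S_J$ and every $n_k=N$, the two counts are $2^J(1+J/2)N$ and $(J+1)N$.

### 4.3 Transferable information and minimax optimality

We now verify (4) in the two sequence experiments of Guo (2026). As in that paper, these are exact Gaussian models, and no reduction from trajectory data is claimed.

Let $(\varphi_j)$ be an orthonormal basis of $\mathbb H$. For fixed $\alpha,d,c_\lambda,C_\lambda>0$, let
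$$
p=1+\frac{2\alpha}d,\qquad c_\lambda j^{-p}\le\lambda_j\le C_\lambda j^{-p},\qquad\varepsilon(n)=n^{-\alpha/(2\alpha+d)} .
$$
For a subset $S$, let $D=\operatorname{diag}(\tau_k:k\in\mathcal I(S))$ contain deterministic positive precisions. The observations are
$$
\mathbf Z_j=\boldsymbol\theta_j^\star+D^{-1/2}\boldsymbol\xi_j,\qquad\boldsymbol\xi_j\overset{\rm iid}\sim\mathcal N(0,I),\qquad f_0=\sum_j\theta_{0j}^\star\varphi_j .
$$
Under the working prior, the coefficient vectors are independent with laws $\mathcal N(0,\lambda_jB)$, where $B\succeq0$ is deterministic. We again write $\overline\Pi_S=\mathcal N_{\mathbb H}(\overline\mu_S,C_S)$ for the target posterior. The unit vector of the target coordinate is $\mathbf e_0$.

**Lemma 3 (Bias and variance at arbitrary task rank).** *Suppose that $B_{00}\le b_+$. Suppose also that a vector $\mathbf a^\circ$, a number $n\ge1$, and scalars $z_j$ satisfy*
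$$
B\mathbf a^\circ=B\mathbf e_0,\qquad\mathbf a^{\circ\top}D^{-1}\mathbf a^\circ\le\frac1n,\qquad
\boldsymbol\theta_j^\star\boldsymbol\theta_j^{\star\top}\preceq z_j^2B,\qquad\sum_jj^{p-1}z_j^2\le L^2 .
$$
*Then, for a constant $K\ge1$ depending only on $p,c_\lambda,C_\lambda,b_+,L$,*
$$
\|C_S\|_{\rm op}\le1/n,\qquad\operatorname{tr}C_S\le K^2\varepsilon(n)^2,\qquad\|\mathbb E\overline\mu_S-f_0\|\le K\varepsilon(n),
$$
*and $\overline\mu_S$ is Gaussian with covariance at most $C_S$.*

Appendix B.3 contains the proof. The next two theorems correspond to two choices of $\mathbf a^\circ$.

**Theorem 2 (Full-rank task covariance).** *Suppose that $b_-I\preceq B\preceq b_+I$ and $\sum_jj^{p-1}\|\boldsymbol\theta_j^\star\|^2\le L_*^2$ for fixed positive $b_-,b_+,L_*$. Let $\tau_0\ge1$, $\varepsilon=\varepsilon(\tau_0)$, and $t=\tau_0\varepsilon^2$. There are constants $c,C>0$, independent of all the precisions, such that*
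$$
c\varepsilon^2\le\operatorname{tr}C_S\le C\varepsilon^2,\qquad\|C_S\|_{\rm op}\le\tau_0^{-1},\qquad\mathbb E\|\overline\mu_S-f_0\|^2\le C\varepsilon^2 .
$$
*With probability at least $1-e^{-t}$, both $\|\overline\mu_S-f_0\|\le C\varepsilon$ and $\overline\Pi_S(\|f-f_0\|>C\varepsilon)\le e^{-t}$. Conversely, if $\tau_0\to\infty$ and $r=o(\varepsilon)$, then*
$$
\sup_{h\in\mathbb H}\mathcal N_{\mathbb H}(h,C_S)\{f:\|f-f_0\|\le r\}\to0 .
$$

Appendix B.4 contains the proof. This is Theorem 4 of Guo (2026). Its version with Bellman perturbation follows from (5), with $\mathcal G_N=\{S\}$ and $\mathfrak i_N=\tau_0$.

In the *shared-function experiment*, $B=\mathbf g\mathbf g^\top$ with $\mathbf g=(g_k)_{k\in\mathcal I(S)}$ and $g_0=1$. The true coefficients are $\boldsymbol\theta_j^\star=\theta_{0j}^\star\mathbf g+\mathbf h_j$, where the discrepancies $\mathbf h_j$ are deterministic and $h_{0j}=0$. Define
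$$
\mathfrak n_S=\mathbf g^\top D\mathbf g,\qquad
\Delta_S^2=\sum_j\Bigl(\frac{\lambda_j\,\mathbf g^\top D\mathbf h_j}{1+\mathfrak n_S\lambda_j}\Bigr)^2,\qquad
\Theta_\alpha(L)=\Bigl\{f:\sum_jj^{p-1}\langle f,\varphi_j\rangle^2\le L^2\Bigr\}.
$$

**Theorem 3 (Pooled rate and minimax optimality).** *Consider the shared-function experiment with a fixed $L>0$.*

*(a) Let $f_0\in\Theta_\alpha(L)$, $\mathfrak i_N=\min_{S\in\mathcal G_N}\mathfrak n_S\to\infty$, $\varepsilon_N=\varepsilon(\mathfrak i_N)$, and $t_N=\mathfrak i_N\varepsilon_N^2$. Suppose that $\log(2|\mathcal G_N|)=O(t_N)$ and $\max_{S\in\mathcal G_N}\Delta_S=O(\varepsilon_N)$. Then, for a fixed $C$ and all large $N$,*
$$
\mathbb P\Bigl(\max_{S\in\mathcal G_N}\|\overline\mu_S-f_0\|>C\varepsilon_N\Bigr)\le e^{-t_N},
$$
*and every $S\in\mathcal G_N$ satisfies $\operatorname{tr}C_S\le C\varepsilon_N^2$ and $\|C_S\|_{\rm op}\le1/\mathfrak i_N$.*

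*(b) If every $\mathbf h_j=0$ and $n=\mathfrak n_S\to\infty$, then*
$$
\inf_{\widehat f}\sup_{f_0\in\Theta_\alpha(L)}\mathbb E\|\widehat f-f_0\|^2\asymp n^{-2\alpha/(2\alpha+d)},
$$
*and the posterior mean attains this order.*

Appendix B.5 contains the proof. The two parts are Theorems 5 and 6 of Guo (2026). Part (a) gives $\zeta_N^{\rm orc}\to0$ for a sufficiently large $C_0$. Under the remaining conditions of Theorem 1, with $u_N=O(\varepsilon_N)$, the model-averaged posterior therefore contracts at the pooled rate.

## A Proofs of bootstrap stability and source selection

### A.1 Proof of Lemma 1

Rescale so that $c=1$, and write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathscr G_{t-1}]$. In both cases, for every vector $v$,
$$
\mathbb E_te^{\langle v,U_t\rangle}\le e^{\|v\|^2/2},\qquad\mathbb E_te^{\|U_t\|^2/4}\le\sqrt2 .
$$
In the bounded case, use Hoeffding's lemma and $e^{1/4}<\sqrt2$. In the other case the first bound is immediate. For the second, an independent standard normal $g$ gives $\mathbb E_te^{\xi_t^2/4}=\mathbb E_te^{g\xi_t/\sqrt2}\le\mathbb Ee^{g^2/4}=\sqrt2$.

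Let $T_t=U_1+\dots+U_t$ and $0<u\le1/8$. Expanding the square and applying the Cauchy–Schwarz and Jensen inequalities,
$$
\mathbb E_te^{u\|T_t\|^2}\le e^{u\|T_{t-1}\|^2}\Bigl(\mathbb E_te^{4u\langle T_{t-1},U_t\rangle}\;\mathbb E_te^{2u\|U_t\|^2}\Bigr)^{1/2}\le4^u\,e^{(u+4u^2)\|T_{t-1}\|^2}.
$$
The weights $u_t=1/\{4(N+t)\}$ satisfy $u_t\le1/8$ and $u_t+4u_t^2\le u_{t-1}$ for $t\ge1$. Induction gives $\mathbb Ee^{\|T_N\|^2/(8N)}\le4^{u_1+\dots+u_N}\le\sqrt2$. Now apply Markov's inequality. ∎

### A.2 Proof of Proposition 1

*Design.* Fix $k$ and give matrices the Frobenius norm. The range of $h=\psi_k\psi_k^\top$ has diameter at most $2\kappa^2$. Applying $P_t$ to a function multiplies the diameter of its range by at most $\chi_t$. The range of $\Psi_t=\sum_{j=t}^NP_t\cdots P_{j-1}h$ therefore has diameter at most $2\kappa^2M$. Telescoping gives
$$
\Phi_k^\top\Phi_k-N\,\mathbb Eh(W_1)=\sum_{t=1}^N\bigl\{\Psi_t(W_t)-\mathbb E[\Psi_t(W_t)\mid W_1,\dots,W_{t-1}]\bigr\}.
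$$
By Lemma 1, outside probability $\sqrt2e^{-x}$ this matrix has norm at most $2\kappa^2M\sqrt{8Nx}\le N\nu/2$. In that case
$$
\Phi_k^\top\Phi_k\succeq(N\nu/2)I. \tag{A.1}
$$

*Noise.* For a fixed $q\in\mathcal Q_k$, let $\xi_t(q)=Y_t(q)-\mathcal Tq(W_t)$. This is the sum of $Y_t(Q_*)-Q_*(W_t)$ and the conditionally centered version of $\gamma(V_q-V_{Q_*})(s_t')$. Given $\mathscr F_t$, the first term is $\sigma^2$-sub-Gaussian, and the second is $4\gamma^2\bar Q^2$-sub-Gaussian by Hoeffding's lemma. By Cauchy–Schwarz, their sum is $\bar\sigma^2$-sub-Gaussian.

Apply Lemma 1 at level $x+H$, with $c=\kappa\bar\sigma$ and $\mathscr G_t=\mathscr F_{t+1}$, to each member of the net. Moving $q$ by $\varrho$ changes $\xi_t(q)$ by at most $2\gamma\varrho$. Hence, outside probability $\sqrt2e^{-x}$,
$$
\sup_{q\in\mathcal Q_k}\Bigl\|\sum_t\psi_k(W_t)\xi_t(q)\Bigr\|\le\kappa\bar\sigma\sqrt{8N(x+H)}+2N\gamma\kappa\varrho. \tag{A.2}
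$$
Since $2\sqrt2(J+1)e^{-x}<\delta$, (A.1) and (A.2) hold for all tasks with probability at least $1-\delta$.

*Iteration.* Work on this event and fix $1\le i\le E$. Let $\vartheta$ and $\xi$ stack the vectors $\vartheta(q)$ and $\xi(q)$ at $q=\widehat Q_{i-1}^{(k)}$, and put $v=\widehat\vartheta-\vartheta$. The normal equations read
$$
\Phi^\top\Phi\,v=\Phi^\top(\xi+z)-\lambda\Omega(\vartheta+v),\qquad\|z\|_\infty\le\Delta_{\rm app}.
$$
Write $|\cdot|$ for the largest Euclidean norm of a task block. By (A.1),
$$
\tfrac12N\nu|v|\le|\Phi^\top\xi|+N\kappa\Delta_{\rm app}+\lambda L_\Omega L_\vartheta+\tfrac14N\nu|v| .
$$
Absorbing the last term and using (A.2), we obtain, for every task,
$$
\|\widehat Q_i-\mathcal T\widehat Q_{i-1}\|_\infty\le\Delta_{\rm app}+\kappa|v|\le\eta .
$$
The contraction property now gives $\|\widehat Q_E-Q_*\|_\infty\le\gamma^ED_0+\eta(1-\gamma^E)/(1-\gamma)$. Off the event, this norm is at most $2\bar Q$. The claim follows from $|b_t|\le\gamma\|\widehat Q_E-Q_*\|_\infty$. ∎

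### A.3 Proof of Proposition 2

Put $y=\|\mathbf b\|/(\sqrt{n_{\rm tot}}\beta_N)$, with $y=0$ if $\beta_N=0$. By (1), $\mathbb Ey^2\le1$. Replacing $\overline{\mathbf Y}$ by $\mathbf Y$ moves each residual by at most $w_Ny$. If all oracle residuals have norm at most $s_N$, expanding the Gaussian quadratic form gives, for every $S$,
$$
2|\ell_S(\mathbf Y)-\ell_S(\overline{\mathbf Y})|\le\frac{2s_Nw_Ny+w_N^2y^2}{\underline v_N}\le(1+y^2)\rho_N .
$$
By Markov's inequality, the right side exceeds $\Gamma_N/2$ with probability at most $4\rho_N/\Gamma_N$. Thus, outside probability $\zeta_N^{\rm sel}$, every $S\in\mathcal B_N$ satisfies $\ell_S(\mathbf Y)-\ell_{S^\star}(\mathbf Y)\le a_N-d_N+\Gamma_N/2$. Summing over $\mathcal B_N$,
$$
\frac{\omega(\mathcal B_N)}{\omega(S^\star)}\le\frac{\pi_N(\mathcal B_N)}{\pi_N(S^\star)}\,e^{a_N-d_N+\Gamma_N/2}\le e^{-\Gamma_N/2}.\qquad∎
$$

## B Proofs of posterior contraction and minimax optimality

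### B.1 Proof of Lemma 2

The eigenvalues $x_j$ of $nC$ lie in $[0,1]$. For $a>-1$, Bernoulli's inequality gives $1+ax_j\ge(1+a)^{x_j}$. Diagonalizing $C$ and passing to the limit in the number of coordinates,
$$
\mathbb Ee^{-an\|G\|^2/2}=\prod_j(1+ax_j)^{-1/2}\le(1+a)^{-n\operatorname{tr}(C)/2}. \tag{B.1}
$$
For (a), take $a=-2/3$. Markov's inequality gives the bound $e^{-5nr^2/3}\,3^{nr^2/2}\le e^{-nr^2}$, because $\log3<4/3$.

For (b), take $a=1$. Shifting $G$ can only decrease the left side of (B.1), since a standard normal $g$ satisfies
$$
\mathbb Ee^{-(\sqrt x\,g+y)^2/2}=(1+x)^{-1/2}e^{-y^2/(2+2x)}.
$$
Markov's inequality applied to $e^{-n\|G+h\|^2/2}$ proves the claim. ∎

### B.2 Proof of Theorem 1

Let $\mathbf b_{\mathcal G}$ consist of the $n_{\mathcal G}$ remainders used by at least one $S\in\mathcal G_N$. By (3), all these subsets satisfy
$$
\|\mu_S-\overline\mu_S\|=\|\mathcal P_S(\mathbf Y_S-\overline{\mathbf Y}_S)\|\le L_{\mathcal P,N}\,\underline\nu_N^{-1/2}\|\mathbf b_{\mathcal G}\| .
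$$
The right side does not depend on $S$. By (1) and Markov's inequality, it exceeds $u_N$ with probability at most $\zeta_N^{\rm bt}$. Outside probability $\zeta_N^{\rm orc}+\zeta_N^{\rm bt}$, we therefore have (4) and $\|\mu_S-f_0\|\le C_0\varepsilon_N+u_N$ for all $S\in\mathcal G_N$.

Lemma 2(a), with $n=\mathfrak i_N/C_0^2$ and $r=C_0\varepsilon_N$, and the triangle inequality give the first bound in (5). If $C_0=0$, then $C_S=0$ and that bound is immediate. The second bound holds because the integral equals $\|\mu_S-f_0\|^2+\operatorname{tr}C_S$.

Under the inclusion, the subsets outside $\mathcal G_N$ have total weight at most $\omega(\mathcal B_N)$. Averaging the first bound in (5) gives (6). Under (2), Proposition 2 shows that $\omega(\mathcal B_N)\to0$ in probability, and the convergence statement follows. ∎

### B.3 Proof of Lemma 3

In a centered Gaussian model, the conditional mean is the best linear predictor. The target coefficients thus have independent posteriors $\mathcal N(\mathbf a_j^\top\mathbf Z_j,v_j)$, where $\mathbf a_j$ attains the minimum in
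$$
v_j=\min_{\mathbf a}\bigl\{\lambda_j(\mathbf e_0-\mathbf a)^\top B(\mathbf e_0-\mathbf a)+\mathbf a^\top D^{-1}\mathbf a\bigr\}. \tag{B.2}
$$
The choices $\mathbf a=0$ and $\mathbf a=\mathbf a^\circ$ give $v_j\le\min(b_+\lambda_j,1/n)$. Splitting the sum at $j=n^{1/p}$ shows that
$$
\sum_j\min(\lambda_j,1/n)\asymp n^{-(p-1)/p}=\varepsilon(n)^2. \tag{B.3}
$$
This proves both bounds on $C_S$.

Under the true law, the variables $\mathbf a_j^\top\mathbf Z_j$ are independent Gaussians. Their variances are the second terms in (B.2), and so are at most $v_j$. The first terms control the squared biases:
$$
\bigl\{(\mathbf e_0-\mathbf a_j)^\top\boldsymbol\theta_j^\star\bigr\}^2\le z_j^2\frac{v_j}{\lambda_j}\lesssim z_j^2\min\Bigl(1,\frac{j^p}n\Bigr)\le z_j^2\Bigl(\frac{j^p}n\Bigr)^{(p-1)/p}=j^{p-1}z_j^2\,\varepsilon(n)^2 .
$$
Summing over $j$ finishes the proof. ∎

### B.4 Proof of Theorem 2

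Apply Lemma 3 with $\mathbf a^\circ=\mathbf e_0$, $n=\tau_0$ and $z_j^2=\|\boldsymbol\theta_j^\star\|^2/b_-$. This gives the upper covariance bounds and $\mathbb E\|\overline\mu_S-f_0\|^2\le2K^2\varepsilon^2$.

Next apply Lemma 2(a) with $r=K\varepsilon$, first to $\overline\mu_S-\mathbb E\overline\mu_S$ and then to the centered posterior. This gives the two high-probability bounds, with radii $(1+\sqrt5)K\varepsilon$ and $(1+2\sqrt5)K\varepsilon$.

For the lower bounds, use $B\succeq b_-I$ in (B.2) and keep only the target coordinate:
$$
v_j\ge\min_{x\in\mathbb R}\{b_-\lambda_j(1-x)^2+x^2/\tau_0\}\ge\tfrac12\min(b_-\lambda_j,1/\tau_0).
$$
By (B.3), $\operatorname{tr}C_S\ge c\varepsilon^2$. Lemma 2(b) then bounds the supremum in the statement by $\exp\{-t(c\log2-r^2/\varepsilon^2)/2\}$. This tends to zero because $t=\tau_0^{1/p}\to\infty$. ∎

### B.5 Proof of Theorem 3

Suppose first that every $\mathbf h_j=0$. Lemma 3 applies with $\mathbf a^\circ=D\mathbf g/\mathfrak n_S$, $z_j=\theta_{0j}^\star$, and any $n\in[1,\mathfrak n_S]$. Taking $n=\mathfrak n_S$ gives the upper bound in (b).

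For (a), take $n=\mathfrak i_N$. The minimizer in (B.2) solves $(\lambda_j\mathbf g\mathbf g^\top+D^{-1})\mathbf a_j=\lambda_j\mathbf g$, so $\mathbf a_j=\lambda_jD\mathbf g/(1+\mathfrak n_S\lambda_j)$. Restoring the discrepancies therefore shifts $\overline\mu_S$ by a deterministic vector of norm $\Delta_S$ and changes neither covariance.

Choose a fixed $K'\ge K$ such that $|\mathcal G_N|e^{-K'^2t_N}\le e^{-t_N}$ for large $N$. By Lemma 2(a) and a union bound, outside probability $e^{-t_N}$,
$$
\|\overline\mu_S-f_0\|\le K\varepsilon_N+\Delta_S+\sqrt5\,K'\varepsilon_N\qquad\text{for all }S\in\mathcal G_N .
$$
This proves (a).

For the lower bound in (b), let $m=\lfloor(L^2n)^{1/p}\rfloor$. Put $\theta_{0j}^\star=\sigma_j/\sqrt n$ for $j\le m$, with independent uniform signs $\sigma_j$, and set the other coefficients to zero. Since $m^p/n\le L^2$, this prior is supported on $\Theta_\alpha(L)$.

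The frequencies are independent. At frequency $j\le m$, the Gaussian likelihood shows that $n^{-1/2}\mathbf g^\top D\mathbf Z_j=\sigma_j+\xi_j'$ is sufficient, where $\xi'_j$ is standard normal and independent of $\sigma_j$. The Bayes risk is therefore
$$
\frac mn\,\mathbb E\operatorname{Var}(\sigma_1\mid\sigma_1+\xi_1').
$$
The expectation is an absolute constant. It is positive because both signs always have positive posterior probability. The minimax risk is at least the Bayes risk, and $m/n\asymp\varepsilon(n)^2$. ∎
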